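\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\newcommand{\vNM}{\mathrm{vNM}}
\newcommand{\EIL}{\mathcal E^{IL}}
\newcommand{\EEA}{\mathcal E^{EADA}}

\title{The von Neumann--Morgenstern stable set in matching markets: a short proof and a corrected characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that every finite one-to-one matching market with strict preferences has exactly one von Neumann--Morgenstern (vNM) stable set within its individually rational matchings, and that this set is the core of an explicit reduced preference profile. The only outside result used is the Gale--Shapley theorem.

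Lucero Quevedo, Manasero, Neme and Oviedo (2026) claim that such a profile is obtained by applying two reductions to the original preferences, one from efficiency-adjusted deferred acceptance and one from the Irving--Leather procedure. That formula is false in a market with four firms and four workers. We prove that it holds in every market of the above class once the second reduction is applied to the output of the first.
\end{abstract}

\section{Introduction}

This paper is concerned with the stable sets of \citet{vNM} in finite one-to-one matching markets with strict preferences. A set of individually rational matchings is vNM stable if none of its members dominates another, and every other individually rational matching is dominated by a member. \citet{Wako} proved that there is exactly one such set, and that it is the core of a modified market. We ask how little is needed to prove this and to identify the modified market.

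The main theorem of \citet[Theorem~2]{LMNO}, hereafter LMNO, proposes an explicit answer. Starting from a profile $P$, they delete the pairs eliminated by the efficiency-adjusted deferred acceptance mechanism (EADA), run once for each side. They also delete the pairs that lose mutual acceptability in the Irving--Leather procedure for $P$. Calling the result $P^\star$, they assert that its core $C(P^\star)$ is the unique vNM stable set.

That assertion cannot be proved as stated, because it is false: $C(P^\star)$ need not be externally stable (Proposition~\ref{prop:counter}). One change repairs it. The Irving--Leather procedure must be applied to the profile left by EADA instead of to $P$. Our main result, Theorem~\ref{thm:main}, is the statement of LMNO with this change and no additional hypothesis. It also gives a plainer recipe: delete the EADA pairs, keep only the stable pairs of what remains, and take the core.

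The proof rests on one observation. If every matching that contains a given pair is dominated by a core matching, then deleting the pair does not change the collection of vNM stable sets. A look at one late proposal in deferred acceptance, and a truncation of two preference lists, supply enough such pairs to reach a market in which every pair is stable. There the core is plainly the only vNM stable set. Existence and uniqueness thus follow together from four lemmas of one paragraph each (Theorem~\ref{thm:short}). Two further lemmas connect the argument to EADA and to the Irving--Leather procedure.

\subsection*{Related literature}

A first strand of work concerns existence and uniqueness, which are not new here. \citet{Ehlers} establishes the lattice structure of vNM stable sets. \citet{Wako} proves existence, uniqueness and the core representation by an algorithm that finds rotations and deletes pairs. \citet{EM} extend existence and uniqueness to legal assignments in school choice.

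The closest work, and the simplest earlier proof known to us, is that of \citet[Appendix~A]{FZ}. It studies the fixed points of an operator on sets of matchings and covers many-to-one markets, which we do not treat. Their Lemma~3.4 shows, using uniqueness, that pairs unused by the stable set can be deleted. Our Lemma~\ref{lem:delete} is a variant that presupposes neither existence nor uniqueness, and so can be used to prove both. This removes the fixed-point analysis. Our proof also needs no rotations, no lattice operations and no prior result on EADA.

A second strand concerns the two reductions, which come from \citet{Kesten} and \citet{IL}. \citet{Bando} shows that the EADA outcome is the proposers' best vNM stable matching, and \citet{FZ} construct the reduced market from its two extreme matchings using rotations. Our corrected construction is close in substance to theirs. Describing the reduced market through these two particular deletion rules is the idea of LMNO.

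Finally, several of our tools are borrowed. Lemma~\ref{lem:dec} is the decomposition lemma of \citet{Knuth}, whose extension to matchings that do not dominate each other appears in \citet{EM}, \citet{FSW} and LMNO. Truncating lists is a standard device, and the conclusion of Lemma~\ref{lem:trunc} can also be derived from rotation theory \citep{GI}. Lemma~\ref{lem:last} adapts the last-proposal argument of \citet{GSo}; \citet{Bando} and \citet{TY} use related arguments for EADA. All of these lemmas are proved below.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:construct} contains the lemmas, the counterexample and the two theorems. Section~\ref{sec:path} treats paths to the core, and Section~\ref{sec:concl} concludes. The lemmas are proved in Appendix~\ref{app:proofs}, and Appendices~\ref{app:IL} and~\ref{app:EADA} give details on the two reductions.

\section{Model and preliminaries}\label{sec:model}

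Let $F$ and $W$ be disjoint finite sets of \textbf{firms} and \textbf{workers}. Each agent $a$ has a strict preference $P_a$ over the other side and the option $\emptyset$ of staying unmatched. Its weak version is $R_a$.

Only individually rational matchings are considered.\footnote{LMNO define external stability against all matchings, but their proof treats only individually rational ones. The restriction is needed. With lists $P_{f_1}:w_1$, $P_{f_2}:w_2,w_1$, $P_{w_1}:f_2,f_1$ and $P_{w_2}:f_1,f_2$, the matching $\{(f_1,w_2),(f_2,w_1)\}$ is not individually rational, yet no pair blocks it. In our counterexample all pairs are acceptable, so the distinction plays no role there.} We may therefore strike one-sided entries from all lists and identify the profile $P$ with its set of mutually acceptable pairs. A \textbf{subprofile} is a subset $Q\subseteq P$, with the rankings inherited from $P$. A \textbf{matching of $Q$} is a set $\mu$ of disjoint pairs of $Q$. We write $\mu(a)$ for the partner of $a$, or $\emptyset$ if there is none.

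\begin{definition}
A pair $(f,w)$ \textbf{blocks} a matching $\nu$ if $w\,P_f\,\nu(f)$ and $f\,P_w\,\nu(w)$. A matching $\mu$ \textbf{dominates} $\nu$ if some pair of $\mu$ blocks $\nu$.
\end{definition}

This is dominance via a coalition, since a coalition $S$ with $\mu(S)=S$ is a union of pairs of $\mu$. Whether $\mu$ dominates $\nu$ does not depend on the subprofile in which they are viewed.

The \textbf{core} $C(Q)$ consists of the matchings of $Q$ that no pair of $Q$ blocks. Equivalently, no matching of $Q$ dominates them. A pair is \textbf{stable in $Q$} if it belongs to a member of $C(Q)$.

In firm-proposing \textbf{deferred acceptance} (DA) on $Q$, each step has two parts. First, every firm that is not being held proposes to the best worker on its list who has not rejected it, if there is one. Then each worker keeps the best among her new proposers and the firm she holds, and rejects the others. The process ends when no proposal is made. We use the theorem of \citet{GS}: \emph{the outcome belongs to $C(Q)$, and every firm weakly prefers it to every member of $C(Q)$.} The same holds with the sides exchanged.

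\begin{definition}
A set $V$ of matchings of $Q$ is a \textbf{vNM stable set of $Q$} if no member of $V$ dominates another (\textbf{internal stability}), and every matching of $Q$ outside $V$ is dominated by a member of $V$ (\textbf{external stability}). The collection of these sets is $\vNM(Q)$.
\end{definition}

\begin{remark}\label{rem:core}
Core matchings are undominated, so every vNM stable set of $Q$ contains $C(Q)$. If every pair of $Q$ is stable in $Q$, then $\vNM(Q)=\{C(Q)\}$. Indeed, any matching outside $C(Q)$ is then blocked by a pair of some core matching. Hence $C(Q)$ is externally stable, and no larger set is internally stable.
\end{remark}

The following market will serve as our counterexample.

\begin{example}\label{ex}
There are four firms and four workers, with preferences
\[
\begin{array}{ll@{\qquad\qquad}ll}
P_{f_1}:& w_2,w_1,w_3,w_4 & P_{w_1}:& f_1,f_3,f_4,f_2\\
P_{f_2}:& w_1,w_2,w_3,w_4 & P_{w_2}:& f_4,f_2,f_1,f_3\\
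P_{f_3}:& w_1,w_3,w_4,w_2 & P_{w_3}:& f_4,f_3,f_1,f_2\\
P_{f_4}:& w_4,w_2,w_1,w_3 & P_{w_4}:& f_3,f_4,f_1,f_2.
\end{array}
\]
We describe a matching by listing the partners of $f_1,\dots,f_4$ in order. Both versions of DA produce $\mu_0=(w_1,w_2,w_3,w_4)$; see Appendix~\ref{app:EADA}. Every agent thus weakly prefers $\mu_0$ to every core matching, so $\mu_0$ would dominate any other one through a pair on which they differ. Hence $C(P)=\{\mu_0\}$.
\end{example}

\section{Constructing the von Neumann--Morgenstern stable set}\label{sec:construct}

We start by comparing two matchings. Let $F(\nu,\mu)$ and $W(\nu,\mu)$ be the sets of firms and of workers who strictly prefer $\nu$ to $\mu$.

\begin{lemma}[Decomposition]\label{lem:dec}
Suppose that neither of the matchings $\mu,\nu$ dominates the other. Then each of them maps $F(\nu,\mu)$ onto $W(\mu,\nu)$, and $F(\mu,\nu)$ onto $W(\nu,\mu)$. In particular:
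\begin{enumerate}
\item[(a)] $\mu$ and $\nu$ match the same agents;
\item[(b)] there is no pair of $\nu$ whose members both strictly prefer $\mu$.
\end{enumerate}
\end{lemma}

\subsection{Subprofiles and removable pairs}

\begin{definition}
A pair of $Q$ is \textbf{removable in $Q$} if every matching of $Q$ that contains it is dominated by some member of $C(Q)$.
\end{definition}

A stable pair is never removable. The next lemma says that removable pairs can be discarded at no cost.

\begin{lemma}[Deletion]\label{lem:delete}
If $Q'$ is obtained from $Q$ by deleting pairs that are removable in $Q$, then $C(Q)\subseteq C(Q')$ and $\vNM(Q')=\vNM(Q)$.
\end{lemma}

We need two ways of finding such pairs. The first is based on the following consequence of Lemma~\ref{lem:dec}(b).

\begin{remark}\label{rem:both}
Let $(f,w)\in Q$. If some $\kappa\in C(Q)$ satisfies $\kappa(f)\,P_f\,w$ and $\kappa(w)\,P_w\,f$, then $(f,w)$ is removable in $Q$. Indeed, a matching of $Q$ containing $(f,w)$ cannot dominate $\kappa$, so by Lemma~\ref{lem:dec}(b) it is dominated by $\kappa$.
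\end{remark}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $(f,w)\in Q$. Suppose that $\mu(f)\,R_f\,w$ and $\mu'(w)\,R_w\,f$ for some $\mu,\mu'\in C(Q)$. Then a single $\kappa\in C(Q)$ satisfies both $\kappa(f)\,R_f\,w$ and $\kappa(w)\,R_w\,f$. Consequently, $(f,w)$ is stable or removable in $Q$.
\end{lemma}

The second way looks at rejections in DA. Following \citet{Kesten}, call a firm $f$ an \textbf{interrupter} for $w$ if at some step $w$ keeps $f$ and rejects another firm, and at a later step she rejects $f$. An interrupter is said to be rejected at that later step.

\begin{lemma}[Late rejections]\label{lem:last}
Let $\mu$ be the outcome of firm-proposing DA on $Q$. Suppose that $w$ rejects $f$ at step $t$, and that no interrupter is rejected after step $t$. Then $\mu$ dominates every matching of $Q$ that contains $(f,w)$, so this pair is removable in $Q$. The same holds with the sides exchanged.
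\end{lemma}

These four lemmas suffice for existence and uniqueness. A reader interested only in that may go directly to Theorem~\ref{thm:short}.

\subsection{Subprofiles induced by the EADA and Irving--Leather reductions}

Firm-proposing \textbf{EADA}, with full consent, proceeds in rounds. Each round runs DA on the current profile. If there is no interrupter, the mechanism stops and returns the DA outcome. Otherwise it finds the last step at which an interrupter is rejected, and deletes every pair $(f,w)$ such that $f$ is an interrupter for $w$ rejected at that step. The worker-proposing version is symmetric.

\begin{definition}
Run both versions of EADA from $P$. Let $\mu_{E_F}$ and $\mu_{E_W}$ be their outcomes, and let $\mathcal E_F$ and $\mathcal E_W$ be the sets of pairs they delete. Put
\[
\EEA=\mathcal E_F\cup\mathcal E_W,\qquad P^E=P\setminus\EEA.
\]
\end{definition}

\begin{lemma}\label{lem:eada}
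We have $\vNM(P^E)=\vNM(P)$, and $C(P^E)$ contains $C(P)$, $\mu_{E_F}$ and $\mu_{E_W}$. Moreover, a pair $(f,w)\in P^E$ is removable in $P^E$ whenever $w\,P_f\,\mu_{E_F}(f)$ or $f\,P_w\,\mu_{E_W}(w)$.
\end{lemma}

For the second reduction, let $\mu_W$ be the worker-optimal core matching of a subprofile $Q$. Given $\mu\in C(Q)$ and $(f,w)\in Q$, say that
\[
\begin{array}{lcl}
f \text{ \textbf{retains} } w \text{ at } \mu &\text{ if }& \mu(f)\,R_f\,w\,R_f\,\mu_W(f),\\[2pt]
w \text{ \textbf{retains} } f \text{ at } \mu &\text{ if }& \mu_W(w)\,R_w\,f\,R_w\,\mu(w).
\end{array}
\]

\begin{definition}\label{def:IL}
The set $\EIL(Q)$ consists of the pairs of $Q$ such that, at some $\mu\in C(Q)$, exactly one member retains the other.
\end{definition}

This is the set that LMNO extract from the Irving--Leather procedure, applied to $Q$; see Appendix~\ref{app:IL}.

\begin{lemma}\label{lem:IL}
Let $Q$ be a subprofile and let $Q^\circ$ be the set of its stable pairs. Then:
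\begin{enumerate}
\item[(a)] every pair in $\EIL(Q)$ is removable in $Q$;
\item[(b)] $C(Q^\circ)\subseteq C(Q\setminus\EIL(Q))$.
\end{enumerate}
\end{lemma}

\subsection{The subprofiles $P^\star$ and $P^{\star\star}$}

The two reductions can be combined in parallel or in sequence:
\[
P^\star=P^E\setminus\EIL(P),\qquad\qquad
P^{\star\star}=P^E\setminus\EIL(P^E).
\]
The first is the profile of LMNO, who claim that $\vNM(P)=\{C(P^\star)\}$.

\begin{proposition}\label{prop:counter}
In Example~\ref{ex}, $C(P^\star)$ is not externally stable in $P$.
\end{proposition}

\begin{proof}
Since $C(P)=\{\mu_0\}$, each agent retains only its partner under $\mu_0$. Hence $\EIL(P)=\emptyset$ and $P^\star=P^E$. The runs in Appendix~\ref{app:EADA} give
\[
\EEA=\{(f_3,w_1),(f_4,w_2)\},\quad
\mu_{E_F}=(w_2,w_1,w_3,w_4),\quad
\mu_{E_W}=(w_1,w_2,w_4,w_3).
\]
In $P^\star$, firm $f_1$ is the first choice of $w_1$, and $f_2$ is the first choice of $w_2$. Both firms rank $w_1$ and $w_2$ above the other workers. So every member of $C(P^\star)$ matches $\{f_1,f_2\}$ with $\{w_1,w_2\}$, and none contains $(f_4,w_1)$.

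Now let $\nu=(w_2,w_1,w_4,w_3)$. It gives $f_1,f_2,w_3,w_4$ their first choices, so a blocking pair must lie in $\{f_3,f_4\}\times\{w_1,w_2\}$. Two of these four pairs have been deleted, and $(f_3,w_2)$ does not block because $f_3$ ranks $w_2$ last. The remaining pair $(f_4,w_1)$ does block. Thus $\nu\notin C(P^\star)$, and no member of $C(P^\star)$ dominates $\nu$.
\end{proof}

The example locates a gap in Case~1 of the proof in LMNO. That case uses one member of $C(P^\star)$ that agrees with a given matching at both ends of a blocking pair. Its hypothesis only provides one member for each end. Here $\mu_{E_W}$ agrees with $\nu$ at $f_4$, and $\mu_{E_F}$ agrees with $\nu$ at $w_1$, but no member agrees at both.

\subsection{Characterization of the von Neumann--Morgenstern stable set}

In both theorems, $P$ is any finite one-to-one market with strict preferences, and stability is taken within the individually rational matchings. The first is the result of \citet{Wako}, in a form that allows any order of deletion.

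\begin{theorem}\label{thm:short}
Starting from $P$, repeatedly delete a pair that is removable in the current profile, until none is left. If $Q$ is the resulting profile, then $\vNM(P)=\{C(Q)\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:delete}, $\vNM(P)=\vNM(Q)$. Neither version of DA on $Q$ has a rejection, since a last rejection would give a removable pair by Lemma~\ref{lem:last}. So every agent with a nonempty list obtains its first choice in some member of $C(Q)$. Lemma~\ref{lem:trunc} then applies to every pair of $Q$ and shows that it is stable. By Remark~\ref{rem:core}, $\vNM(Q)=\{C(Q)\}$.
\end{proof}

The second theorem makes the reduced profile explicit. Its proof does not use Theorem~\ref{thm:short}.

\begin{theorem}\label{thm:main}
Let $P^\circ$ be the set of stable pairs of $P^E$. Then
\[
\vNM(P)=\{C(P^\circ)\}=\{C(P^{\star\star})\}.
\]
Moreover, $C(P^\star)\subseteq C(P^{\star\star})$.
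\end{theorem}

\begin{proof}
Let $(f,w)\in P^E$. If $w\,P_f\,\mu_{E_F}(f)$ or $f\,P_w\,\mu_{E_W}(w)$, the pair is removable in $P^E$ by Lemma~\ref{lem:eada}. Otherwise Lemma~\ref{lem:trunc} applies with $\mu_{E_F},\mu_{E_W}\in C(P^E)$, and the pair is stable or removable. Thus $P^\circ$ is obtained from $P^E$ by deleting removable pairs. By Lemma~\ref{lem:delete}, $C(P^E)\subseteq C(P^\circ)$, so every pair of $P^\circ$ is stable in $P^\circ$. Lemma~\ref{lem:eada}, Lemma~\ref{lem:delete} and Remark~\ref{rem:core} now give, in turn,
\[
\vNM(P)=\vNM(P^E)=\vNM(P^\circ)=\{C(P^\circ)\}.
\]

By Lemma~\ref{lem:IL}(a), $P^{\star\star}$ is also obtained from $P^E$ by deleting removable pairs. Hence $C(P^\circ)$ is a vNM stable set of $P^{\star\star}$, and so it contains $C(P^{\star\star})$. The reverse inclusion is Lemma~\ref{lem:IL}(b) with $Q=P^E$.

Finally, the pairs of $\EIL(P)$ are removable in $P$. Those that belong to $P^E$ are still removable in $P^E$, because $C(P)\subseteq C(P^E)$. Hence $C(P^\circ)$ is a vNM stable set of $P^\star$ as well, and so it contains $C(P^\star)$.
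\end{proof}

The formula of LMNO therefore never includes a wrong matching, although it may omit some. It is exact, for instance, when EADA deletes nothing, since then $P^\star=P^{\star\star}$.

\begin{examplecont}
Lemma~\ref{lem:eada} and the proof of Proposition~\ref{prop:counter} give $C(P^E)=\{\mu_{E_F},\mu_0,\mu_{E_W}\}$, whose worker-optimal member is $\mu_{E_W}$. At $\mu_0$, firm $f_4$ now retains $w_1$, while $w_1$ retains only $f_1$. So the pair $(f_4,w_1)$, which $P^\star$ keeps, is deleted in $P^{\star\star}$. The vNM stable set is $\{\mu_{E_F},\mu_0,\mu_{E_W},\nu\}$.
\end{examplecont}

\section{A short path to the core}\label{sec:path}

LMNO deduce from their characterization that the core can be reached in three dominance steps. This conclusion survives, and two steps are enough. As in their paper, a step places no restriction on the agents outside the deviating coalition.

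\begin{proposition}
For every matching $\nu$ of $P$ outside $C(P)$ and every $\mu\in C(P)$, either $\mu$ dominates $\nu$, or $\mu$ dominates a matching of $P$ that dominates $\nu$.
\end{proposition}

\begin{proof}
Let $\eta$ be the matching consisting of a single pair of $P$ that blocks $\nu$. Then $\eta$ dominates $\nu$. If $\mu$ does not dominate $\eta$, the two match the same agents by Lemma~\ref{lem:dec}(a), so $\mu=\eta$.
\end{proof}

One step is not always enough: in Example~\ref{ex}, $\mu_0$ does not dominate $\nu$.

\section{Concluding remarks}\label{sec:concl}

In a finite one-to-one market with strict preferences, existence, uniqueness and the core representation of the vNM stable set all follow from deleting removable pairs. EADA and the Irving--Leather procedure are two ways of finding such pairs, and the order in which they are used matters. EADA can enlarge the core, and the second reduction must see the enlarged core.

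The description through $P^\circ$ is the convenient one for computation. Each version of EADA takes at most $|P|+1$ runs of DA, and the stable pairs of $P^E$ can be listed in polynomial time \citep{Gusfield}.

\appendix

\section{Appendix: Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
If $f\in F(\nu,\mu)$, then $\nu(f)$ is a worker other than $\mu(f)$. She belongs to $W(\mu,\nu)$, since otherwise $(f,\nu(f))$ blocks $\mu$. In the same way, if $w\in W(\mu,\nu)$, then $\mu(w)$ is a firm in $F(\nu,\mu)$. So $\nu$ and $\mu$ are injections in opposite directions between two finite sets, and both are bijections. Exchanging $\mu$ and $\nu$ gives the statement for the other two sets. An agent with $\mu(a)\neq\nu(a)$ lies in one of the four sets and is therefore matched under both, which is (a). Part (b) holds because $\nu$ maps $F(\mu,\nu)$ into $W(\nu,\mu)$.
\end{proof}

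\begin{proof}[Proof of Lemma~\ref{lem:delete}]
A member of $C(Q)$ contains no removable pair, so it belongs to $C(Q')$. Hence every vNM stable set $V$ of either profile contains $C(Q)$. It follows that each matching of $Q$ that uses a deleted pair is dominated by a member of $V$. If $V\in\vNM(Q)$, internal stability excludes these matchings from $V$, so $V\in\vNM(Q')$. If $V\in\vNM(Q')$, these are the only additional matchings that $V$ must dominate in $Q$, so $V\in\vNM(Q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $D_f=\{(f,w')\in Q: w\,P_f\,w'\}$ and $D_w=\{(f',w)\in Q: f\,P_w\,f'\}$, and choose $\kappa\in C(Q\setminus(D_f\cup D_w))$. The pair $(f,w)$ does not block $\kappa$, so at least one of its members is matched. By symmetry, assume that $w$ is. Then $\kappa(w)\,R_w\,f$, so no pair of $D_w$ blocks $\kappa$, and $\kappa\in C(Q\setminus D_f)$. Since $\mu(f)\,R_f\,w$, the matching $\mu$ also belongs to $C(Q\setminus D_f)$, and it matches $f$. By Lemma~\ref{lem:dec}(a), so does $\kappa$. Then $\kappa(f)\,R_f\,w$, so no pair of $D_f$ blocks $\kappa$, and $\kappa\in C(Q)$. Finally, either $(f,w)\in\kappa$, or both comparisons are strict and Remark~\ref{rem:both} applies.
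\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Suppose that a matching $\nu$ of $Q$ contains $(f,w)$ and is not dominated by $\mu$. Let $X=F(\nu,\mu)$, which contains $f$. By Lemma~\ref{lem:dec}, every firm in $X$ is matched under $\mu$, and $\mu(X)=\nu(X)$. Let $\tau$ be the last step at which a firm in $X$ proposes. Let $g\in X$ propose at that step, necessarily to $v=\mu(g)$. We have $\tau>t$, because $f$ proposes to $\mu(f)$ after step $t$. The firm $\nu(v)$ lies in $X$, so $v$ rejected it before its final proposal, and hence before step $\tau$. Take the last step before $\tau$ at which $v$ rejects a firm, and let $h$ be the firm she keeps at that step. She holds $h$ until step $\tau$, and then rejects it for $g$. So $h$ is an interrupter rejected after step $t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eada}]
By Lemma~\ref{lem:last}, each round of either version of EADA deletes only pairs that are removable in the current profile. By Lemma~\ref{lem:delete}, a fixed $\mu_0\in C(P)$ stays in the core throughout both executions. Proposer-optimality of DA then has two consequences. First, each $(f,w)\in\mathcal E_F$ comes from a rejection of $f$, so $w\,P_f\,\mu_0(f)$. As the pair does not block $\mu_0$, this forces $\mu_0(w)\,P_w\,f$. Second, in the worker-proposing execution, each $w$ proposes only to firms that she weakly prefers to $\mu_0(w)$. That execution therefore never uses a pair of $\mathcal E_F$, and is unchanged if it starts from $P\setminus\mathcal E_F$.

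We thus pass from $P$ to $P\setminus\mathcal E_F$, and then to $P^E$, by successive deletions of removable pairs. Lemma~\ref{lem:delete} gives $\vNM(P^E)=\vNM(P)$ and $C(P)\subseteq C(P\setminus\mathcal E_F)\subseteq C(P^E)$. Also, $\mu_{E_F}$ and $\mu_{E_W}$ are DA outcomes for $P\setminus\mathcal E_F$ and $P^E$, respectively, so both lie in $C(P^E)$.

Now let $(f,w)\in P^E$ satisfy $w\,P_f\,\mu_{E_F}(f)$. Then $w$ rejects $f$ in DA on $P\setminus\mathcal E_F$, a run with no interrupter. By Lemma~\ref{lem:last}, $\mu_{E_F}$ dominates every matching of $P^E$ that contains $(f,w)$. The case $f\,P_w\,\mu_{E_W}(w)$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:IL}]
(a) Suppose that exactly one member of $(f,w)$ retains the other at $\mu$. If it is $f$, then $\mu_W(w)\,R_w\,f$, because the pair does not block $\mu_W$. Since $w$ does not retain $f$, we get $\mu(w)\,P_w\,f$, and so both members strictly prefer $\mu$ to each other. If it is $w$, then $\mu(f)\,R_f\,w$, because the pair does not block $\mu$. Since $f$ does not retain $w$, we get $\mu_W(f)\,P_f\,w$, and so both strictly prefer $\mu_W$. In either case Remark~\ref{rem:both} applies.

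(b) Let $\nu\in C(Q^\circ)$. By (a), $\nu$ contains no pair of $\EIL(Q)$. It remains to show that any pair $(f,w)\in Q$ that blocks $\nu$ lies in $\EIL(Q)$. Such a pair is not in $Q^\circ$.

Since $C(Q)\subseteq C(Q^\circ)$, Lemma~\ref{lem:dec}(a) shows that $\nu$ matches the same agents as the members of $C(Q)$. As its pairs are stable in $Q$, there are $\mu,\mu'\in C(Q)$ with $\mu(w)=\nu(w)$ and $\mu'(f)=\nu(f)$. The pair $(f,w)$ blocks neither of them, so $\mu(f)\,R_f\,w$ and $\mu'(w)\,R_w\,f$. Let $\kappa$ be given by Lemma~\ref{lem:trunc}. It does not contain $(f,w)$, so $\kappa(w)\,P_w\,f$, and $w$ does not retain $f$ at $\kappa$. On the other hand, $W(\mu',\mu_W)$ is empty, so $F(\mu_W,\mu')$ is empty by Lemma~\ref{lem:dec}. Hence
\[
\kappa(f)\,R_f\,w\,P_f\,\mu'(f)\,R_f\,\mu_W(f),
\]
and $f$ retains $w$ at $\kappa$. Thus $(f,w)\in\EIL(Q)$.
\end{proof}

\section{Appendix: The Irving--Leather procedure and the set $\EIL$}\label{app:IL}

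The recursion in Appendix~B of LMNO visits every core matching $\mu$ and considers the interval between $\mu$ and $\mu_W$. Its Steps~1 and~2 cut each agent's list down to the partners retained at $\mu$. Step~3 deletes and records the pairs left on exactly one list. The recorded pairs are therefore those of Definition~\ref{def:IL}.

It does not matter whether a call starts from the full lists or from those left by the preceding call. The intervals shrink along the recursion, so a pair that disappeared earlier has either been recorded already or is retained by neither member.

\section{Appendix: The EADA mechanism in Example~\ref{ex}}\label{app:EADA}

With firms proposing, DA on $P$ runs as follows.
\begin{center}
\begin{tabular}{cll}
\hline
Step & Proposals & Rejections\\ \hline
1 & $f_1\to w_2,\ f_2\to w_1,\ f_3\to w_1,\ f_4\to w_4$ & $w_1$ rejects $f_2$\\
2 & $f_2\to w_2$ & $w_2$ rejects $f_1$\\
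3 & $f_1\to w_1$ & $w_1$ rejects $f_3$\\
4 & $f_3\to w_3$ & none\\ \hline
\end{tabular}
\end{center}
The outcome is $\mu_0$, and the only interrupter is $f_3$, for $w_1$. Once $(f_3,w_1)$ is deleted, the firms have distinct first choices. EADA stops with $\mu_{E_F}=(w_2,w_1,w_3,w_4)$.

With workers proposing, DA on $P$ runs as follows.
\begin{center}
\begin{tabular}{cll}
\hline
Step & Proposals & Rejections\\ \hline
1 & $w_1\to f_1,\ w_2\to f_4,\ w_3\to f_4,\ w_4\to f_3$ & $f_4$ rejects $w_3$\\
2 & $w_3\to f_3$ & $f_3$ rejects $w_4$\\
3 & $w_4\to f_4$ & $f_4$ rejects $w_2$\\
4 & $w_2\to f_2$ & none\\ \hline
\end{tabular}
\end{center}
The outcome is again $\mu_0$, and the only interrupter is $w_2$, for $f_4$. Once $(f_4,w_2)$ is deleted, the workers have distinct first choices. EADA stops with $\mu_{E_W}=(w_1,w_2,w_4,w_3)$.

\end{document}
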